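# The Omniscient Generalization Bound for SGD by One Translation of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds relate the generalization of Stochastic Gradient Descent (SGD) to the fluctuation of its updates and the flatness of its output. The omniscient-trajectory theorem of Peng et al. (2025) lets the analyst correct every update with knowledge of the entire training run. Its proof bounds generalization by mutual information, then splits and estimates that information step by step. We prove the theorem from the definition of sub-Gaussianity, using one substitution in a Gaussian integral and one application of Jensen's inequality. The assumptions and constants are unchanged, the conclusion is two-sided, and no information measure appears. The same computation gives the cube-root flatness form of the theorem with an explicit residual, whose dependence on the number of steps cannot be improved.

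## 1 Introduction

The generalization of a large model depends on how it was trained, so a useful bound should reflect both the algorithm and the data. Mutual information (MI) between the training set and the learned weight does so (Russo & Zou, 2016; Xu & Raginsky, 2017). Pensia et al. (2018) estimated it for noisy iterative algorithms. Neu et al. (2021) reached ordinary SGD by adding noise in the analysis only, and Wang & Mao (2022) sharpened their estimate. Partohaghighi (2026) treats history-dependent noise, again through stepwise relative entropies.

Peng et al. (2025) add a correction $\Delta g_t$ to each update. The correction is *omniscient*: it may depend on the data and on all past and future iterates. With $g_t$ the update at step $t$, their main result (Theorem 1 there) has the form

$$
[\text{Generalization Error}]\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\frac{\mathbb E\|g_t-\mathbb Eg_t-\Delta g_t\|^2}{\sigma_t^2}}+[\text{Penalty Term}]+[\text{Flatness Term}].
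$$

Choosing the correction from the Hessian gives their flatness bound (Theorem 2 there).

We observe that the corrected noisy trajectory is a data-independent Gaussian random walk whose noise has been translated. The sum under the square root is exactly the mean squared length of that translation. Undoing the translation inside the Gaussian integral proves the theorem.

This paper contributes: 1) a self-contained proof of the omniscient bound, given in full in Appendices A and B.1; 2) a proof of the flatness bound for every correction and either sign of the Hessian trace, with an explicit residual; and 3) anisotropic and individual-sample versions by direct substitution.

## 2 Preliminary

Let $S=(Z_1,\dots,Z_n)\sim\mu^n$ be the training set and $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ the loss. Write

$$
\mathcal L_\mu(w)=\mathbb E_{Z\sim\mu}\,\ell(w,Z),\qquad \hat{\mathcal L}_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad F(w)=\mathcal L_\mu(w)-\hat{\mathcal L}_S(w).
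$$

The gap $F$ is a random function determined by $S$. The loss is *$R$-sub-Gaussian* if $\mathbb E e^{\theta(\ell(w,Z)-\mathcal L_\mu(w))}\le e^{\theta^2R^2/2}$ for all $w\in\mathbb R^d$ and $\theta\in\mathbb R$. Multiplying over the $n$ independent samples gives

$$
\mathbb E\,e^{\theta F(w)}\le e^{\theta^2R^2/(2n)}\qquad\text{for every fixed }w\text{ and }\theta. \tag{1}
$$

All functions are measurable. Mean updates, risks and Hessian traces that occur in a statement are understood to exist as absolutely convergent integrals.

### 2.1 Iterative Stochastic Algorithms

The algorithm starts from $W_0$, independent of $S$, and sets $W_t=W_{t-1}-g_t$ for $t=1,\dots,T$. Each $g_t$ is a function of $S$, the earlier iterates and internal randomness $V$. We call $(S,V,g_{1:T},W_{0:T})$ the *run*. The generalization error is $\operatorname{gen}=\mathbb EF(W_T)$.

### 2.2 Flatness

Let $\hat H_S$ and $H_\mu$ be the Hessians of $\hat{\mathcal L}_S$ and $\mathcal L_\mu$ when they exist, and put $\Delta H=\hat H_S-H_\mu=-\nabla^2F$. Without derivatives, sensitivity is measured by

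$$
\Delta_\gamma^\Sigma(w,S)=\mathbb E_{\xi\sim\mathcal N(0,\Sigma)}\big[\hat{\mathcal L}_S(w+\gamma+\xi)-\hat{\mathcal L}_S(w)\big].
$$

We write $s^2$ for $\Sigma=s^2I$ and drop an index that is zero. Let $S'\sim\mu^n$ be independent of everything else. For a function $\Gamma$ of the run, the penalty and flatness terms are

$$
\begin{aligned}
\operatorname{Pen}(\Gamma)&=\mathbb E\big[\Delta_\Gamma(W_T,S)-\Delta_\Gamma(W_T,S')\big],\\
\operatorname{Flat}_\Sigma(\Gamma)&=\mathbb E\big[\Delta^\Sigma(W_T+\Gamma,S)-\Delta^\Sigma(W_T+\Gamma,S')\big].
\end{aligned}
$$

### 2.3 The Information-Theoretic Route

Xu & Raginsky (2017) show that $|\mathbb EF(W)|\le\sqrt{2R^2I(W;S)/n}$ for an $R$-sub-Gaussian loss. Peng et al. apply this to the corrected output with Gaussian noise added. They pass to the whole path by data processing and split its MI by the chain rule. They then bound each conditional MI by extending a Gaussian-channel inequality, Lemma 4 of Wang & Mao (2022). None of these results is used below.

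## 3 Proposed Noise Translation

### 3.1 Analysis of the Existing Proof

The MI bound changes the measure of the *output given the data*. That law is a Gaussian mixture, with no convenient likelihood ratio, and the remaining steps of Section 2.3 serve to estimate it. We instead change the measure of the *noise given the run*.

**Insight 1.** *Once the run is fixed, every update and every omniscient correction is a constant. Together they translate the Gaussian noise by a constant vector, and a translation has an explicit likelihood ratio.*

This also explains why the correction may look into the future. It only has to be independent of the auxiliary noise, so the order of the steps plays no role.

### 3.2 The Omniscient Bound

We state the insight without reference to an algorithm.

**Lemma 1 (Noise translation).** *Let $\ell$ be $R$-sub-Gaussian. Let $A\in\mathbb R^d$ be independent of $S$, let $B\in\mathbb R^{d\times k}$ be deterministic, and let $X\in\mathbb R^k$ be any random vector with $\mathbb E\|X\|^2<\infty$. If $N\sim\mathcal N(0,I_k)$ is independent of $(S,A,X)$, then*

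$$
\big|\mathbb EF\big(A+B(N+X)\big)\big|\le\sqrt{\frac{R^2}{n}\,\mathbb E\|X\|^2}.
$$

To apply the lemma, let $A$ follow the mean updates and let $X$ list the normalized, corrected fluctuations. The penalty and flatness terms telescope, and we obtain the main theorem.

**Theorem 1.** *Let $\ell$ be $R$-sub-Gaussian, let $\Delta g_1,\dots,\Delta g_T$ be any $\mathbb R^d$-valued functions of the run, and let $\sigma_1,\dots,\sigma_T>0$. Put $\Gamma_T=\sum_t\Delta g_t$ and $s^2=\sum_t\sigma_t^2$. Then*

$$
\big|\operatorname{gen}-\operatorname{Pen}(\Gamma_T)-\operatorname{Flat}_{s^2}(\Gamma_T)\big|\le\sqrt{\frac{R^2}{n}\sum_{t=1}^T\frac{\mathbb E\|g_t-\mathbb Eg_t-\Delta g_t\|^2}{\sigma_t^2}}.
$$

Removing the absolute value gives Theorem 1 of Peng et al. (2025).

### 3.3 Exploiting Flatness

For the flatness form, we apply Lemma 1 with a single noise vector. We then Taylor-expand and balance the noise level, following Wang & Mao (2022) and Peng et al. (2025). Let $v=W_T-W_0-\mathbb E[W_T-W_0]$.

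**Theorem 2.** *Let $\ell$ be $R$-sub-Gaussian. Suppose that $\mathcal L_\mu$ and every $\ell(\cdot,z)$ are $C^3$, and that their third-order Taylor residuals at increment $u$ are at most $D\|u\|^4$ in absolute value. For any square-integrable $v+\Delta G$, where $\Delta G$ is a function of the run, put*

$$
a=\sqrt{\frac{R^2}{n}\,\mathbb E\|v+\Delta G\|^2},\qquad h=\mathbb E\operatorname{tr}\Delta H(W_T+\Delta G),\qquad K=2Dd(d+2).
$$

*Then, for every $s>0$,*

$$
\Big|\operatorname{gen}-\operatorname{Pen}(\Delta G)-\frac{hs^2}{2}\Big|\le\frac as+Ks^4. \tag{2}
$$

*If $h\ne0$ and $\sigma_*=T^{-1/2}(a/|h|)^{1/3}$, then, with the real cube root,*

$$
\operatorname{gen}\le\operatorname{Pen}(\Delta G)+\frac32\sqrt[3]{a^2h}+r,\qquad
r=\begin{cases}KT^2\sigma_*^4,&h>0,\\ 16KT^2\sigma_*^4,&h<0.\end{cases} \tag{3}
$$

Theorem 2 of Peng et al. is one instance of (3). They choose $\tilde H_{\rm flat}$ and $\tilde H_{\rm pen}$ from $\{\hat H_S(W_T),\Delta H(W_T)\}$, and $J$ from $\{\nabla\hat{\mathcal L}_S(W_T),-\nabla F(W_T)\}$. For $\lambda>0$ they set

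$$
C=\frac32\Big(\frac{R^2}{n}\,|\operatorname{tr}\tilde H_{\rm flat}|\Big)^{1/3},\qquad c=2\lambda C,\qquad \Delta G=-(cI+\tilde H_{\rm pen})^{-1}(cv+J). \tag{4}
$$

Whenever their expressions are defined,

$$
v+\Delta G=\big(I-(I+\tilde H_{\rm pen}/c)^{-1}\big)v-(cI+\tilde H_{\rm pen})^{-1}J.
$$

Substituting this into $a$ turns (3) into their bound. The number $\sigma_*$ is their balancing noise level, with the trace taken in expectation. It is undefined at $h=0$, where (2) still applies.

They write the residual as $O(d^2\sigma_*^4)$. By (3), the hidden constant can be taken proportional to $DT^2$. The factor $T^2$ is necessary for the statement to be true.

**Proposition 1.** *There are a fixed loss, data distribution and $\lambda$, with $d=n=R=1$, such that the following holds. For every $T$, some $T$-step algorithm with the correction (4) satisfies the assumptions of Theorem 2 and*

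$$
\operatorname{gen}-\operatorname{Pen}(\Delta G)-\frac32\sqrt[3]{a^2h}=\frac{3}{256}T^2\sigma_*^4>0.
$$

### 3.4 Discussion and Comparison

The ingredients of Lemma 1 are classical. Its substitution is the finite-dimensional formula of Cameron & Martin (1944). Combined with Jensen's inequality, this is the elementary direction of the variational formula of Boué & Dupuis (1998), for a drift that ignores the noise. PAC-Bayesian arguments also control all translates of a Gaussian at once (e.g., Catoni & Giulini, 2018), and Lemma 1 can be read as an in-expectation bound of that kind. Our contribution is to identify the whole omniscient bound with this one computation.

The shortest alternative we know starts from the output-perturbation bound of Neu et al. (2021, Proposition 8). One can apply it to $W_T+\Gamma_T$, conditionally on $W_0$, and recover the sum over steps by Cauchy–Schwarz. This avoids the chain rule. It still needs the MI bound, followed by a separate estimate of the relative entropy between Gaussian mixtures.

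The closest proof in form is that of Hellström & Durisi (2020). They derive the MI bound itself in four steps: inequality (1), a change of measure, Jensen's inequality, and a choice of $\theta$. We take the same four steps, but our log-likelihood ratio has mean $\frac12\mathbb E\|X\|^2$, which is already half the trajectory sum. Theorem 1 therefore takes about the work that both earlier routes spend on their first lemma, and no information term is left to estimate.

## 4 Extensions

Other choices of $(A,B,X)$ give other versions of the bound. Part (a) below is the omniscient form of the anisotropic bound of Neu et al. (2021). Part (b) is the explicit individual-sample bound of Peng et al. (2025, Appendix D.1). Write $Z_{-i}$ for the samples other than $Z_i$.

**Corollary 1.** *Let $\ell$ be $R$-sub-Gaussian.*

*(a) For every deterministic $\Sigma\succ0$ and every function $\Delta G$ of the run,*

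$$
\big|\operatorname{gen}-\operatorname{Pen}(\Delta G)-\operatorname{Flat}_\Sigma(\Delta G)\big|\le\sqrt{\frac{R^2}{n}\,\mathbb E\|\Sigma^{-1/2}(v+\Delta G)\|^2}.
$$

*(b) For all functions $\Delta g_t^i$ of the run and all $\sigma_t>0$, with $\Gamma^i=\sum_t\Delta g_t^i$ and $s^2=\sum_t\sigma_t^2$,*

$$
\operatorname{gen}\le\frac1n\sum_{i=1}^n\Bigg(R\sqrt{\sum_{t=1}^T\frac{\mathbb E\|g_t-\mathbb E[g_t\mid Z_{-i}]-\Delta g_t^i\|^2}{\sigma_t^2}}+\mathbb E\big[\Delta^{s^2}_{\Gamma^i}(W_T,Z_i)-\Delta^{s^2}_{\Gamma^i}(W_T,S')\big]\Bigg).
$$

## 5 Conclusion and Limitation

The trajectory term of the omniscient bound is the cost of translating Gaussian noise. Computing that cost directly proves the bound, and a Taylor expansion gives its flatness form.

The bounds still involve population quantities. Our argument does not give the logarithmic refinement of Wang & Mao (2022), which the omniscient theorem also omits. We do not treat the separate results of Peng et al. on convex problems.

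## Appendix A Technical Lemma

**Proof of Lemma 1.** Put $G=F(A+B(N+X))$. The standard Gaussian density $\varphi$ satisfies $\varphi(y)\,e^{-\langle x,y\rangle-\|x\|^2/2}=\varphi(y+x)$. Fix $(S,A,X)$, substitute $y'=y+X$ in the integral over $N$, and then average over $(S,A,X)$. For every $\theta\in\mathbb R$ this gives

$$
\mathbb E\exp\Big(\theta G-\langle X,N\rangle-\tfrac12\|X\|^2\Big)=\mathbb E\exp\big(\theta F(A+BN)\big)\le\exp\Big(\frac{\theta^2R^2}{2n}\Big). \tag{5}
$$

The inequality is (1), since $A+BN$ is independent of $S$.

Both $\langle X,N\rangle$ and $\|X\|^2$ are integrable. Hence (5) at $\theta=\pm1$, together with $u\le e^u$, shows that $G$ is integrable. Since $\mathbb E\langle X,N\rangle=0$, Jensen's inequality turns (5) into

$$
\theta\,\mathbb EG-\tfrac12\mathbb E\|X\|^2\le\frac{\theta^2R^2}{2n}\qquad\text{for all }\theta\in\mathbb R.
$$

The discriminant in $\theta$ is therefore nonpositive, which says $(\mathbb EG)^2\le R^2\,\mathbb E\|X\|^2/n$. ∎

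## Appendix B Proofs and Details for Sec. 3

### B.1 Proof of Theorem 1

Averaging over $S'$ replaces $\hat{\mathcal L}_{S'}$ by $\mathcal L_\mu$. So, for any function $\Gamma$ of the run and an independent $\xi\sim\mathcal N(0,\Sigma)$, the definitions read

$$
\operatorname{gen}-\operatorname{Pen}(\Gamma)=\mathbb EF(W_T+\Gamma),\qquad
\operatorname{gen}-\operatorname{Pen}(\Gamma)-\operatorname{Flat}_\Sigma(\Gamma)=\mathbb EF(W_T+\Gamma+\xi). \tag{6}
$$

We may assume that the right side of the theorem is finite. Apply Lemma 1 with $k=dT$ and

$$
A=W_0-\sum_{t=1}^T\mathbb Eg_t,\qquad B=\begin{bmatrix}\sigma_1I&\cdots&\sigma_TI\end{bmatrix},\qquad X=\Big(\frac{\mathbb Eg_t-g_t+\Delta g_t}{\sigma_t}\Big)_{t=1}^T.
$$

Here $A$ is independent of $S$, $A+BX=W_T+\Gamma_T$, and $BN\sim\mathcal N(0,s^2I)$. By (6), the conclusion of the lemma is the theorem. ∎

### B.2 Proof of Theorem 2

Let $U=W_T+\Delta G$. Lemma 1 with $A=W_0+\mathbb E[W_T-W_0]$, $B=sI$ and $X=(v+\Delta G)/s$ gives

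$$
|\mathbb EF(U+sN)|\le a/s.
$$

Expand $F$ to third order at $U$. The residual at increment $sN$ is at most $2Ds^4\|N\|^4$ in absolute value. The odd terms have mean zero, $\mathbb ENN^\top=I$, and $\mathbb E\|N\|^4=d(d+2)$. Hence

$$
\Big|\mathbb EF(U+sN)-\mathbb EF(U)+\frac{hs^2}{2}\Big|\le Ks^4.
$$

By (6), $\mathbb EF(U)=\operatorname{gen}-\operatorname{Pen}(\Delta G)$, so these two inequalities prove (2).

If $a=0$, letting $s\to0$ in (2) proves (3). Otherwise put $s_*=(a/|h|)^{1/3}=\sqrt T\sigma_*$ and $m=(a^2|h|)^{1/3}$.

- If $h>0$, take $s=s_*$. Then $a/s+hs^2/2=m+m/2=3m/2$.
- If $h<0$, take $s=2s_*$. Then $a/s+hs^2/2=m/2-2m=-3m/2$.

In both cases $a/s+hs^2/2=\frac32\sqrt[3]{a^2h}$ and $Ks^4=r$, which proves (3). ∎

### B.3 Proof of Proposition 1

Let $Z$ be uniform on $\{-1,1\}$. Fix a smooth, odd, compactly supported $\psi:\mathbb R\to[-1,1]$ with $\psi(w)=1-(w-2)^2/16$ on $[1/2,3]$, and set $\ell(w,z)=1-z\psi(w)$. The assumptions hold with $R=1$ and $D=\sup|\psi^{(4)}|/24$. Moreover $\mathcal L_\mu\equiv1$ and $F(w)=Z\psi(w)$.

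Take $W_0=0$, $g_1=-2Z$, and $g_t=0$ for $t>1$. Then $W_T=v=2Z$. Every option in (4) gives $J=0$, $\tilde H_{\rm flat}=\tilde H_{\rm pen}=1/8$ and $C=3/4$. With $\lambda=1/12$ we get $c=1/8$ and $\Delta G=-Z$. Thus $a=1$, $h=1/8$ and $\sigma_*=2/\sqrt T$. By (6),

$$
\operatorname{gen}-\operatorname{Pen}(\Delta G)-\frac32\sqrt[3]{a^2h}=\psi(1)-\frac34=\frac3{16}=\frac{3}{256}T^2\sigma_*^4.
$$

∎

## Appendix C Proofs and Details for Sec. 4

**Proof of Corollary 1.** We may assume that the second moments on the right sides are finite.

(a) Apply Lemma 1 with $A=W_0+\mathbb E[W_T-W_0]$, $B=\Sigma^{1/2}$ and $X=\Sigma^{-1/2}(v+\Delta G)$, and use (6).

(b) Fix $i$. Repeat Appendix B.1 with the one-sample training set $Z_i$, whose gap is $F_i(w)=\mathcal L_\mu(w)-\ell(w,Z_i)$. Replace $\mathbb Eg_t$ by $\mathbb E[g_t\mid Z_{-i}]$ and $\Delta g_t$ by $\Delta g_t^i$. Now $A$ is a function of $(W_0,Z_{-i})$ and so is independent of $Z_i$. Lemma 1 with $n=1$ therefore bounds $\mathbb EF_i(W_T)$ by the $i$-th summand. Average over $i$, using $F=\frac1n\sum_iF_i$. ∎
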